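# Split Rank in Binary Polynomial Optimization with Continuous Product Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Running intersection inequalities and odd β-cycle inequalities have Chvátal rank at most 1 and 2, respectively, for the standard linearization of a binary polynomial program. These bounds treat the variables that represent products as integer. We show that no constant bound survives when only the original variables are integer, even if all split cuts on these variables are allowed. A running intersection inequality has split rank at most the treedepth of an associated graph minus one. Equality holds when each neighbor shares at most one node of the center with the preceding neighbors, and in particular for all flower inequalities. We also determine the split rank of every odd β-cycle inequality of a cycle hypergraph. This yields the exact split rank of kite-free β-acyclic hypergraphs and of cycle hypergraphs. For an instance with two monomials of degrees $s$ and $s+1$, the split rank is $s-1$, and $\Theta(\sqrt s)$ rounds are necessary and sufficient to close half of the integrality gap. Finally, we construct cubic instances on $n$ variables with an inequality of Chvátal rank at most 2 and split rank $\Omega(n)$.

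**Keywords:** binary polynomial optimization • split cuts • multilinear polytope • implied integrality

## 1. Introduction

Let $G=(V,E)$ be a hypergraph whose edges have at least two nodes. Its *multilinear polytope* $\mathrm{MP}_G$, defined by Del Pia and Khajavirad (2017), is the convex hull of the vectors $z\in\{0,1\}^{V\cup E}$ with $z_e=\prod_{v\in e}z_v$ for all $e\in E$. Optimizing a polynomial over binary points amounts to optimizing a linear function over $\mathrm{MP}_G$, with one node per variable and one edge per nonlinear monomial. The usual starting point is the *standard linearization* $\mathrm{MP}^{\mathrm{LP}}_G$:

$$z_v\le 1\ \ (v\in V),\qquad z_e\ge 0,\quad z_e\ge \sum_{u\in e}z_u-|e|+1,\quad z_e\le z_v\ \ (e\in E,\ v\in e).$$

Del Pia and Di Gregorio (2021) showed that Chvátal-Gomory (CG) cuts quickly recover the main families of valid inequalities from this relaxation. Running intersection inequalities need at most one round, and odd β-cycle inequalities at most two. Consequently, one round gives $\mathrm{MP}_G$ for kite-free β-acyclic hypergraphs, and two rounds give it for cycle hypergraphs. More recently, Dettori and Di Gregorio (2026) proved that their spanning-tree inequalities have Chvátal rank 1. None of these bounds depends on the size of the edges.

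All these derivations round inequalities that contain edge variables, so they use the integrality of $z_e$. The model does not require it: once the node variables are integer, the edge variables are determined and may be declared continuous. They are *implied integer* in the sense of van der Hulst and Walter (2025). It is then natural to ask whether the rank bounds extend to this mixed-integer formulation, with the split cuts of Cook et al. (1990) in place of CG cuts. We show that they do not, and we compute what replaces them. Throughout, *split rank* refers to splits on the node variables, with arbitrary integer coefficients.

In Section 2, we give a criterion that derives lower bounds on the split rank from the binary points at which an inequality is tight. In Section 3, we apply it to running intersection inequalities. Their split rank is at most $\mathrm{td}(H)-1$, where $H$ is a graph on the nodes of the center and td denotes treedepth. Equality holds for a subclass that we call *thin*, which contains all flower inequalities and suffices to describe $\mathrm{MP}_G$ for kite-free β-acyclic hypergraphs. In particular, two edges with $s$ common nodes force split rank at least $s-1$, whatever other edges are present.

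In Section 4, we compute the split rank of every odd β-cycle inequality of a cycle hypergraph. Suppose that the hypergraph has $m$ edges, and that the largest and smallest intersections of consecutive edges have sizes $s_{\max}$ and $s_{\min}$. Then its split rank is $s_{\max}+s_{\min}-1$ if $m\equiv2\pmod 4$, and $s_{\max}$ otherwise. We do not treat odd β-cycle inequalities whose edges have further intersections.

A large rank could be caused by a negligible violation. Section 5 rules this out for the simplest two-link inequality of Crama and Rodríguez-Heck (2017). If its two edges share $s$ nodes, then $o(\sqrt s)$ rounds close only an $o(1)$ fraction of a gap that one CG cut removes entirely. The order $\sqrt s$ is best possible.

For graphs, every inequality of Chvátal rank at most 1 has split rank at most 1. One may therefore hope that the two ranks are comparable when the degree is bounded. In Section 6, we show that for cubic polynomials an inequality of Chvátal rank at most 2 can have split rank linear in $|V|$.

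We conclude with the closest work on split rank. The split rank never exceeds the number of binary variables (Balas et al. 1993), and Cornuéjols and Li (2002) showed that this bound can be attained. Dey (2011) gave a lower bound that is logarithmic in the size of a suitable set of tight integer points. Bodur et al. (2019) derived lower bounds from integrality gaps. Our criterion refines an argument of Basu et al. (2012), who obtained infinite split rank from tight points that do not fit on the two hyperplanes of a split. We apply their idea recursively to obtain exact finite ranks. The inductive protection of fractional points goes back to Chvátal et al. (1989). The lower bound in Section 6 adapts the known analysis of the parity systems of Tseitin (1968) on expanders (Grigoriev 2001, Buresh-Oppenheim et al. 2006).

### 1.1. Definitions

Except in Section 6, we use the complemented variables $y:=\mathbf 1-z$. For $A\subseteq V$, we write $y(A):=\sum_{v\in A}y_v$. The standard linearization becomes the polytope $P^0$ given by

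$$y_v\ge0\ \ (v\in V),\qquad y_e\le1,\quad y_e\le y(e),\quad y_v\le y_e\ \ (e\in E,\ v\in e).$$

For $K\subseteq V$, let $\chi^K$ be the binary point with $y_v=1$ exactly when $v\in K$, and $y_e=1$ exactly when $e\cap K\ne\emptyset$. In these coordinates, $\mathrm{MP}_G$ is the convex hull of the points $\chi^K$.

Given $\pi\in\mathbb Z^V$ and $\pi_0\in\mathbb Z$, we write $\pi y:=\sum_{v\in V}\pi_vy_v$ and $\pi(K):=\pi\chi^K$. A point *satisfies the split* $(\pi,\pi_0)$ if $\pi y\le\pi_0$ or $\pi y\ge\pi_0+1$. The iterated split closures are

$$P^{t+1}:=\bigcap_{(\pi,\pi_0)}\operatorname{conv}\{y\in P^t: y\text{ satisfies }(\pi,\pi_0)\}.$$

They form a decreasing sequence of convex sets containing $\mathrm{MP}_G$. The *split rank* of a valid inequality is the least $t$ such that it holds on $P^t$. The split rank of $G$ is the least $t$ with $P^t=\mathrm{MP}_G$.

If a point of $P^0$ has a coordinate equal to 0 or 1, then that value is shared by all points of $P^0$ used with positive weight in a convex combination that gives it. Splitting on one node at a time thus gives the following fact.

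**Observation 1.** For $A\subseteq V$, every point of $P^{t+|A|}$ is a convex combination of points of $P^t$ that are integer on $A$.

The *treedepth* of a graph is defined recursively. It is 0 for the graph with no nodes, and it is the maximum over the components for a disconnected graph. For a connected graph, $\mathrm{td}(H):=1+\min_v\mathrm{td}(H-v)$.

Chvátal rank always refers to the formulation in which all variables are integer.

## 2. Lower Bounds from Tight Points

Fix an edge $f$, and let $d$ be the unit vector of the coordinate $y_f$.

**Definition 1.** Let $\mathcal T$ be a nonempty family of subsets of $V$, and let $\bar y$ be the average of the points $\chi^K$, $K\in\mathcal T$. The family is *$t$-protected* if $\bar y+\epsilon d\in P^t$ for some $\epsilon>0$. A vector $\pi\in\mathbb Z^V$ is *two-valued* on $\mathcal T$ if the largest and smallest values of $\pi(K)$, $K\in\mathcal T$, differ by exactly one. It then partitions $\mathcal T$ into two *level sets*.

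Suppose that a valid inequality $ay\le b$ has $a_f>0$ and is tight at $\chi^K$ for every $K$ in a $t$-protected family. Then $\bar y+\epsilon d$ violates it, so its split rank is at least $t+1$.

**Lemma 1.**

(i) *If $\mathcal T$ contains a set disjoint from $f$ and a set with at least two nodes of $f$, then $\mathcal T$ is 0-protected.*

(ii) *A family with a $t$-protected subfamily is $t$-protected.*

(iii) *If $\mathcal T$ is $t$-protected and every two-valued vector has a $t$-protected level set, then $\mathcal T$ is $(t+1)$-protected.*

**Proof.** In (i), we have $\bar y_f<1$ and $\bar y_f<\bar y(f)$, so $y_f$ can be increased within $P^0$.

Let $n:=|\mathcal T|$. If a subfamily $\mathcal T'$ has average $\bar y'$, then

$$\bar y+\frac{|\mathcal T'|}{n}\epsilon d=\frac{|\mathcal T'|}{n}(\bar y'+\epsilon d)+\frac1n\sum_{K\in\mathcal T\setminus\mathcal T'}\chi^K.\tag{1}$$

This proves (ii).

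For (iii), choose one $\epsilon>0$ that works for all the finitely many $t$-protected subfamilies of $\mathcal T$, and set $w:=\bar y+\epsilon d\in P^t$. Fix a split $(\pi,\pi_0)$, and let $Q$ be the convex hull of the points of $P^t$ that satisfy it. We show that $Q$ contains $\bar y+\frac{\epsilon}{2n}d$, a point that does not depend on the split. Since $Q$ contains every $\chi^K$, it is enough to find $\epsilon'\ge\epsilon/(2n)$ with $\bar y+\epsilon'd\in Q$.

If $\bar y$ satisfies the split, then so does $w$, and we are done. Assume $\pi_0<\pi\bar y<\pi_0+1$. If all values $\pi(K)$ lie in $\{\pi_0,\pi_0+1\}$, then $\pi$ is two-valued. For a protected level set $\mathcal T'$ we have $\bar y'+\epsilon d\in Q$, and (1) applies.

Otherwise, some $K\in\mathcal T$ has $\pi(K)\ge\pi_0+2$ or $\pi(K)\le\pi_0-1$. Then $(w+\chi^K)/2\in P^t$ satisfies the split, and

$$\bar y+\frac{\epsilon}{2n}d=\frac1n\cdot\frac{w+\chi^K}{2}+\Big(\frac1{2n}-\frac1{2n^2}\Big)\chi^K+\Big(\frac1n-\frac1{2n^2}\Big)\sum_{L\in\mathcal T\setminus\{K\}}\chi^L$$

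is a convex combination of points of $Q$. □

## 3. Running Intersection Inequalities and Treedepth

We first restate the inequalities of Del Pia and Khajavirad (2021) in complemented variables.

**Definition 2.** Let $f\in E$, and let $e_1,\dots,e_m$ be distinct edges other than $f$ with $A_i:=f\cap e_i\neq\emptyset$. Set $N_i:=A_i\cap\bigcup_{j<i}A_j$ and $U:=f\setminus\bigcup_iA_i$. Assume that, whenever $N_i\ne\emptyset$, there is $p(i)<i$ with $N_i\subseteq A_{p(i)}$, and choose $u_i\in N_i$. The *running intersection inequality* with center $f$ and neighbors $e_1,\dots,e_m$ is

$$y_f\le R(y):=\sum_{i=1}^my_{e_i}-\sum_{i:N_i\ne\emptyset}y_{u_i}+y(U).\tag{2}$$

It is a *flower inequality* if all sets $N_i$ are empty. We call it *thin* if $|N_i|\le1$ for all $i$. Its *graph* $H$ has node set $f$, and two nodes are adjacent if they belong to a common set $A_i$.

**Theorem 1.** *In any hypergraph, a running intersection inequality with graph $H$ has split rank at most $\mathrm{td}(H)-1$. If the inequality is thin, its split rank is exactly $\mathrm{td}(H)-1$.*

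**Proof.** We use two properties of $R$, which are proved in Section 7.1.

**Claim 1.** Let $S\subseteq f$, and let $X\subseteq S$ contain at most one node of each component of $H[S]$. If $y\in P^0$ vanishes on the nodes of $f\setminus S$, then $R(y)\ge y(X)$.

**Claim 2.** If (2) is thin, then it is tight at $\chi^K$ whenever $K\subseteq f$ is empty or $H[K]$ is connected.

For the upper bound, we prove the following by induction on $t$: if $\mathrm{td}(H[S])\le t+1$, then (2) holds at every $y\in P^t$ that vanishes on $f\setminus S$.

For $t=0$, the graph $H[S]$ has no edges. Claim 1 with $X=S$ gives $R(y)\ge y(f)\ge y_f$.

For $t\ge1$, form $X$ by taking from each component of $H[S]$ a node whose deletion lowers the treedepth of that component. Then $\mathrm{td}(H[S\setminus X])\le t$. The point $y$ is a convex combination of points $y'\in P^{t-1}$ that vanish on $f\setminus S$ and satisfy $y'(X)\le0$ or $y'(X)\ge1$. In the first case, $y'$ also vanishes on $X$, so it satisfies (2) by induction. In the second case, Claim 1 gives $R(y')\ge1\ge y'_f$. Hence $y$ satisfies (2). Taking $S=f$ gives the upper bound.

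For the lower bound, let $\mathcal T_S$ consist of the empty set and all $K\subseteq S$ with $H[K]$ connected. We show that $\mathcal T_S$ is $t$-protected whenever $\mathrm{td}(H[S])\ge t+2$. For $t=0$, the graph $H[S]$ has an edge, and Lemma 1(i) applies.

Assume the statement for $t$, and let $\mathrm{td}(H[S])\ge t+3$. Then $\mathcal T_S$ is $t$-protected. Let $\pi$ be two-valued on $\mathcal T_S$. Since $\pi(\emptyset)=0$, we may assume, after a change of sign, that its values are 0 and 1. The family contains all singletons of $S$ and the node set of every component of $H[S]$. Thus, on $S$, the vector $\pi$ is the incidence vector of a set $X$ with at most one node in each component. Its zero level set is $\mathcal T_{S\setminus X}$, and $\mathrm{td}(H[S\setminus X])\ge t+2$. By Lemma 1(iii), $\mathcal T_S$ is $(t+1)$-protected.

If $\mathrm{td}(H)\ge2$, the family $\mathcal T_f$ is therefore $(\mathrm{td}(H)-2)$-protected, and Claim 2 gives the lower bound. If $\mathrm{td}(H)=1$, there is nothing to prove. □

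**Example 1.** The graph of a flower inequality is a disjoint union of cliques. If there is at least one neighbor, its split rank is $\max_i|f\cap e_i|-1$.

Small intersections do not guarantee small rank. Take $f=\{1,\dots,n\}$ with $n\ge3$ and neighbors $\{i,i+1\}$ for $i<n$. The inequality is thin and $H$ is a path, so the split rank is $\lceil\log_2(n+1)\rceil-1$. ◇

Together with the standard linearization, flower inequalities describe $\mathrm{MP}_G$ when $G$ is γ-acyclic (Del Pia and Khajavirad 2018). Running intersection inequalities do so when $G$ is kite-free and β-acyclic (Del Pia and Khajavirad 2021). Here *kite-free* means that, for any three edges $f,e,e'$ with at least two common nodes, one of $f\cap e$ and $f\cap e'$ contains the other.

**Corollary 1.** *Let $G$ have two intersecting edges, and let $s$ be the largest size of an intersection of two distinct edges. The split rank of $G$ is at least $s-1$, with equality if $G$ is γ-acyclic. If $G$ is kite-free and β-acyclic, its split rank is the maximum of $\mathrm{td}(H)-1$ over its thin running intersection inequalities.*

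**Proof.** The first statement follows from Example 1 and the description for γ-acyclic hypergraphs. The second follows from Theorem 1 and the next claim, which is proved in Section 7.1.

**Claim 3.** In a kite-free hypergraph, every running intersection inequality is implied by a thin one and the standard linearization. □

## 4. Odd β-Cycle Inequalities on Cycle Hypergraphs

Edges $e_1,\dots,e_m$, with $m\ge3$ and indices modulo $m$, form a *cycle hypergraph* if two of them intersect exactly when they are consecutive, and no node lies in three of them. We allow $G$ to have other nodes and edges. Set

$$I_i:=e_{i-1}\cap e_i,\qquad U_i:=e_i\setminus(I_i\cup I_{i+1}),$$

and choose a node $v_i\in I_i$ for each $i$.

**Definition 3.** Partition $\{e_1,\dots,e_m\}$ into $E^-$ and $E^+$, with $k:=|E^-|$ odd. Call $I_i$ *negative* if $e_{i-1},e_i\in E^-$, *positive* if $e_{i-1},e_i\in E^+$, and *mixed* otherwise. The *odd β-cycle inequality* of Del Pia and Di Gregorio (2021) reads

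$$\Phi(y):=\sum_{e_i\in E^-}\big(1-y_{e_i}+y(U_i)\big)+\sum_{e_i\in E^+}y_{e_i}+\sum_{I_i\text{ negative}}y(I_i)-\sum_{I_i\text{ positive}}y_{v_i}\ \ge\ \frac{k+1}2.\tag{3}$$

The *weight* of $I_i$ is $|I_i|$ if $I_i$ is mixed, and 1 otherwise. We denote the largest and smallest weights by $w_{\max}$ and $w_{\min}$.

**Theorem 2.** *In any hypergraph that contains the cycle hypergraph $e_1,\dots,e_m$, Inequality (3) has split rank exactly $w_{\max}+w_{\min}-1$.*

**Proof.** Given $y$, set $b_i:=y(I_i)$ if $I_i$ is negative, and $b_i:=y_{v_i}$ if $I_i$ is positive. For now, let $b_i$ be arbitrary if $I_i$ is mixed. Define

$$g_i:=\begin{cases}2\big(1-y_{e_i}+y(U_i)\big)+b_i+b_{i+1}-1&\text{if }e_i\in E^-,\\ 2y_{e_i}-b_i-b_{i+1}&\text{if }e_i\in E^+.\end{cases}$$

The numbers $b_i$ of mixed intersections cancel in the sum, so

$$2\Phi(y)-k=\sum_{i=1}^mg_i.\tag{4}$$

Thus (3) states that $\sum_ig_i\ge1$. The three claims below are proved in Section 7.2.

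We start with the upper bound. For mixed $I_i$, take $b_i:=\min\{y(I_i),y_e\}$, where $e$ is the edge of $E^+$ that contains $I_i$.

**Claim 4.** If $y\in P^{w_{\max}-1}$, then $\sum_ig_i\ge|2b_j-1|$ for every $j$.

Hence (3) holds at every point of $P^{w_{\max}-1}$ at which some $b_j$ lies outside the interval $(0,1)$. If some $I_j$ is not mixed, then $w_{\min}=1$, and the disjunction $b_j\le0$ or $b_j\ge1$ is a split on node variables. So (3) holds on $P^{w_{\max}}$. If all intersections are mixed, choose $I_j$ of size $w_{\min}$. We have $b_j\in\{0,1\}$ whenever $y$ is integer on $I_j$. By Observation 1, (3) holds on $P^{w_{\max}-1+w_{\min}}$.

We turn to the lower bound. Some edge of $E^-$ contains an intersection of maximum weight. Relabel so that this edge is $e_1$, and use Definition 1 with $f:=e_1$. Note that increasing $y_f$ decreases $\Phi$.

A *state* is a vector $\sigma\in\{0,1\}^m$. It *frustrates* $e_i\in E^+$ if $\sigma_i\ne\sigma_{i+1}$, and it frustrates $e_i\in E^-$ if $\sigma_i=\sigma_{i+1}$. A state is *tight* if it frustrates exactly one edge. Since $k$ is odd, each edge is frustrated by exactly two tight states, and these are complementary.

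Consider tuples $L=(L_1,\dots,L_m)$ with $\emptyset\ne L_i\subseteq I_i$, where $L_i=\{v_i\}$ if $I_i$ is not mixed. The state of a set $K\subseteq\bigcup_iL_i$ has $\sigma_i=1$ exactly when $K\cap L_i\ne\emptyset$. Let $\mathcal T(L)$ be the family of such sets whose state is tight. At $\chi^K$ we may take $b=\sigma$ in (4). Then $g_i=1$ if $e_i$ is frustrated, and $g_i=0$ otherwise. So (3) is tight at $\chi^K$ for every $K\in\mathcal T(L)$.

Let $L-v$ be obtained by deleting the node $v$ from the set $L_i$ that contains it.

**Claim 5.** The family $\mathcal T(L)$ is $(\max\{|L_1|,|L_2|\}-1)$-protected.

**Claim 6.** If $|L_i|\ge2$ for all $i$, then every two-valued vector on $\mathcal T(L)$ has a level set of the form $\mathcal T(L-v)$.

Define $\varphi(L):=\max\{|L_1|,|L_2|\}+\min_i|L_i|$. Deleting a node lowers $\varphi$ by at most one. Indeed, if the first term drops, the node came from the strictly larger of $L_1$ and $L_2$, so the second term does not change.

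We show by induction on $\sum_i|L_i|$ that $\mathcal T(L)$ is $(\varphi(L)-2)$-protected. If some $L_i$ is a singleton, this is Claim 5. Otherwise, every $\mathcal T(L-v)$ is $(\varphi(L)-3)$-protected by induction, and so is $\mathcal T(L)$ by Lemma 1(ii). Claim 6 and Lemma 1(iii) complete the step.

Finally, take $L_i=I_i$ for all mixed intersections. Then $\varphi(L)=w_{\max}+w_{\min}$, which gives the lower bound. □

By theorem 5 in Del Pia and Di Gregorio (2021), the multilinear polytope of a cycle hypergraph is described by the standard linearization, the flower inequalities, and Inequalities (3). We can now compute its split rank.

**Corollary 2.** *Let $G$ be a cycle hypergraph with $m$ edges, and let $s_{\max}$ and $s_{\min}$ be the largest and smallest values of $|I_i|$. The split rank of $G$ is $s_{\max}+s_{\min}-1$ if $m\equiv2\pmod4$, and $s_{\max}$ otherwise.*

**Proof.** Flower inequalities have split rank at most $s_{\max}-1$. If some intersection is not mixed, then (3) has split rank $w_{\max}\le s_{\max}$. Equality holds when $E^-$ consists of one edge containing a largest intersection.

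All intersections are mixed exactly when $E^-$ and $E^+$ alternate around the cycle. Since $k$ is odd, this is possible exactly when $m\equiv2\pmod4$. In that case, (3) has split rank $s_{\max}+s_{\min}-1\ge s_{\max}$. □

**Example 2.** Take six edges such that consecutive edges share $s$ nodes and there are no other nodes. Every edge has size $r=2s$. The Chvátal rank is at most 2, whereas the split rank is $r-1$. With five or seven edges, the split rank is $r/2$. ◇

When $G$ is a graph, its Chvátal closure is given by the odd-cycle inequalities (Bonami et al. 2018). All weights are then 1, so Theorem 2 shows that every inequality valid for this closure has split rank at most 1.

## 5. The Rate of Convergence for Two Monomials

Let $G_s$ have two edges $f\subset e=V$, where $|f|=s\ge2$ and $|e|=s+1$. The inequality $z_e\le z_f$, or equivalently $y_f\le y_e$, is a flower inequality and hence a CG cut. By Theorem 1, its split rank is $s-1=|V|-2$. We now estimate

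$$\gamma_t:=\max\{y_f-y_e:y\in P^t\}.$$

This is the integrality gap of the objective $z_e-z_f$ after $t$ rounds. Initially $\gamma_0=1-1/s$; see also proposition 1 in Dettori and Di Gregorio (2026).

**Theorem 3.** *For the hypergraph $G_s$,*

(i) $\gamma_t\ge\exp\big(-6(t+1)^2/s\big)$ *if* $4t+2\le s$;

(ii) $\gamma_t\le\exp\big(-t^2/(24s)\big)$ *if* $1\le t\le s$.

*In particular, closing any fixed fraction of the gap strictly between 0 and 1 takes $\Theta(\sqrt s)$ rounds.*

**Proof.** (i) Fix an integer $q\ge2$, and set $\lambda:=1/q$. For $A\subseteq f$, let $p_t(A)$ be the point with

$$y_v=\lambda\ \ (v\in A),\qquad y_v=0\ \ (v\notin A),\qquad y_f=1,\qquad y_e=1-(1-\lambda)^{t+1}.$$

We show that $p_t(A)\in P^t$ whenever $|A|\ge(2t+1)q$. For $t=0$, this follows from $\lambda|A|\ge1$.

Let $|A|\ge(2t+3)q$, and fix a split $(\pi,\pi_0)$. If $A$ contains $q$ nodes on which $\pi$ is nonzero and has the same sign, let $S$ consist of these nodes. Otherwise, let $S$ be the support of $\pi$ in $A$, or any single node of $A$ if this support is empty. In both cases $1\le|S|\le2q$, so $p':=p_t(A\setminus S)\in P^t$ by induction. Set $r:=\lambda\chi^A+(1-\lambda)\chi^S\in\mathrm{MP}_{G_s}$. Then

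$$p:=p_{t+1}(A)=\lambda r+(1-\lambda)p'\in P^t.$$

It suffices to show that either $p$ satisfies the split, or both $r$ and $p'$ do. For the second choice of $S$, the values $\pi r=\pi(S)$ and $\pi p'=0$ are integers. For the first choice,

$$\pi r-\pi p=(1-\lambda)\pi(S),\qquad \pi p-\pi p'=\lambda\pi(S).$$

Both differences have absolute value at least one. Hence, if $\pi_0<\pi p<\pi_0+1$, then $r$ and $p'$ satisfy the split. This proves $p\in P^{t+1}$.

Now take $A=f$ and $q=\lfloor s/(2t+1)\rfloor$. Then $q\ge2$ and $q\ge s/(4t+4)$. Since $(1-1/q)^q\ge1/4$,

$$\gamma_t\ge(1-1/q)^{t+1}\ge4^{-4(t+1)^2/s}\ge\exp\big(-6(t+1)^2/s\big).$$

(ii) Fix an integer $q\ge2$, and define

$$B(t,n):=\Big(1-\frac1{2q}\Big)^t\Big(1-\frac1q\Big)^{-n/q}.$$

We show that $y_f-y_e\le B(t,n)$ whenever $y\in P^t$ is nonzero on at most $n$ nodes of $f$. For $t=0$, this holds because $B(0,n)\ge1$. Let $y\in P^{t+1}$, and recall that its zero coordinates are preserved in convex combinations.

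Suppose first that $y_v\ge1/(2q)$ for some $v\in f$, and split on $y_v$. The points with $y_v=1$ have $y_e=1$, so they contribute at most zero. The other points have total weight at most $1-1/(2q)$. Hence $y_f-y_e\le B(t+1,n)$.

Otherwise, let $S$ consist of $q$ nodes of the support of $y$ in $f$, or of the whole support if it has fewer nodes. Then $y(S)\le1/2$. Use the split $y(S)\le0$ or $y(S)\ge1$. The points on the second side have total weight $\alpha\le1/2$. A point on the first side either has $y_f=0$ or is nonzero on at most $n-q$ nodes of $f$. In both cases its objective value is at most $(1-1/q)B(t,n)$. Therefore

$$y_f-y_e\le\Big(\alpha+(1-\alpha)\Big(1-\frac1q\Big)\Big)B(t,n)\le B(t+1,n).$$

To conclude, take $q=\lceil4s/t\rceil+1\le6s/t$. Then

$$\ln B(t,s)\le-\frac t{2q}+\frac{s}{q(q-1)}\le-\frac t{4q}\le-\frac{t^2}{24s}.\qquad\square$$

## 6. Linear Split Rank for Cubic Polynomials

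The ranks computed so far are smaller than the size of the largest edge. This is not true of all inequalities of small Chvátal rank. In this section, we return to the variables $z$.

**Theorem 4.** *There is an infinite family of hypergraphs $G=(V,E)$, with edges of size at most three and every node in at most six edges, such that $\mathrm{MP}_G$ has a valid inequality of Chvátal rank at most 2 and split rank $\Omega(|V|)$.*

**Proof.** There are a constant $c>0$ and simple 3-regular graphs of arbitrarily large order $N$ in which every set $W$ of at most $N/2$ vertices has at least $c|W|$ outgoing edges (Bollobás 1988). Let $\Gamma$ be obtained from such a graph by subdividing one edge with a new vertex $a_0$. We call the edges of $\Gamma$ *links*, and write $\delta(a)$ for the set of links at a vertex $a$.

The nodes of $G$ are the links. The edges of $G$ are all subsets of size at least two of the sets $\delta(a)$. Define

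$$\begin{aligned}h_a(z)&:=z_u+z_v+z_w-2(z_{uv}+z_{uw}+z_{vw})+4z_{uvw}&&\text{if }\delta(a)=\{u,v,w\},\\ h_{a_0}(z)&:=1-z_u-z_v+2z_{uv}&&\text{if }\delta(a_0)=\{u,v\}.\end{aligned}$$

The *parity condition* at $a$ requires an even number of ones on $\delta(a)$ if $a\ne a_0$, and an odd number if $a=a_0$. At a binary point of $\mathrm{MP}_G$, we have $h_a=0$ if this condition holds, and $h_a=1$ otherwise. We consider the inequality

$$\sum_ah_a(z)\ge1.\tag{5}$$

We first bound its Chvátal rank. The inequality $z_u-z_{uv}-z_{uw}+z_{uvw}\ge0$ is a running intersection inequality, so it is a CG cut by theorem 1 in Del Pia and Di Gregorio (2021). Adding its three symmetric versions and $z_{uvw}\ge0$ gives $h_a\ge0$. The standard linearization implies $h_{a_0}\ge0$. Every link has two ends, so $\sum_ah_a=1+2\ell(z)$ for a linear form $\ell$ with integer coefficients. Thus $\ell(z)\ge-1/2$ holds on the Chvátal closure, and one more rounding gives (5).

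For the split rank, let $k$ be the largest integer smaller than $cN/2$, and assume $k\ge3$. If $Y$ is a set of at most $k$ links, then $\Gamma-Y$ has a unique *large* component, containing more than $N/2$ of the original vertices. Otherwise, summing the expansion bound over the components would give $2|Y|\ge cN$.

Choose a vertex $b$ in the large component. The vectors in $\{0,1\}^V$ that violate the parity condition at $b$ only form an affine space over $\mathbb F_2$. It is nonempty, as it contains the incidence vector of a path from $a_0$ to $b$. Let $\mu_Y$ be the distribution of the restriction to $Y$ of a uniformly random vector in this space.

The distribution does not depend on $b$, because flipping the values along a path in the large component moves $b$ without affecting $Y$. If $Y\subseteq Y'$ and $|Y'|\le k$, the large component for $Y'$ is contained in the one for $Y$. Hence $\mu_Y$ is a marginal of $\mu_{Y'}$.

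Let $X\subseteq V$ satisfy $|X|+3\le k$, and let $\rho$ be in the support of $\mu_X$. For a node or edge $p$, let $z^\rho_p$ be the probability under $\mu_{X\cup p}$, conditioned on $\rho$, that all nodes of $p$ have value one.

A vertex $a$ is isolated in $\Gamma-(X\cup\delta(a))$, so it is not in the large component. Therefore, on the variables associated with $\delta(a)$, the vector $z^\rho$ is a convex combination of binary points that respect the products and the parity condition at $a$. It follows that $z^\rho$ satisfies the standard linearization and that $\sum_ah_a(z^\rho)=0$.

We show by induction on $t$ that $z^\rho$ belongs to the $t$-th split closure if $|X|+3+t\le k$. The case $t=0$ was just proved. Assume $|X|+4+t\le k$, and fix a split $(\pi,\pi_0)$. By induction, $z^\rho$ is in the $t$-th closure, so we may assume $\pi z^\rho\notin\mathbb Z$.

All the conditional distributions are uniform on affine spaces. Thus every node has value $0$, $1/2$, or $1$ in $z^\rho$. Two nodes of value $1/2$ are independent, always equal, or always opposite. By considering triples, we see that dependence is an equivalence relation on these nodes. Since $\pi z^\rho\notin\mathbb Z$, some equivalence class $C$ has $\pi(C)$ odd.

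Choose $v\in C$, and extend $\rho$ to $\rho_0$ and $\rho_1$ by fixing $v$ to 0 and 1. Then $z^\rho=(z^{\rho_0}+z^{\rho_1})/2$, and both points lie in the $t$-th closure by induction. Their node values differ from those of $z^\rho$ by $\pm1/2$ on $C$ and agree with them elsewhere. Since $\pi(C)$ is odd, $\pi z^{\rho_0}$ and $\pi z^{\rho_1}$ are integers. Both points satisfy the split, which completes the induction.

Taking $X=\emptyset$, we conclude that (5) has split rank at least $k-2$. As $|V|=3N/2+1$, this is $\Omega(|V|)$. □

## 7. Technical Proofs

### 7.1. Claims in Section 3

Let $F$ be the forest on $\{1,\dots,m\}$ that has a link $\{i,p(i)\}$ with *label* $u_i$ for each $i$ with $N_i\ne\emptyset$. Note that $A_i\cap A_{p(i)}=N_i$. For $v\in f\setminus U$, let $F_v$ be the subgraph induced by $\{i:v\in A_i\}$. It is connected: if $i$ is not its smallest index, then $v\in N_i\subseteq A_{p(i)}$.

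**7.1.1. Proof of Claim 1.** Delete from $F$ all links whose label is not in $S$. These labels have value zero. Hence $R(y)=y(U)+\sum_\tau c(\tau)$, where $\tau$ ranges over the remaining trees, and $c(\tau)$ is the sum of $y_{e_i}$ over $i\in\tau$ minus the values of the labels of the links of $\tau$.

Root $\tau$ at any index $j$. For each other index $i$, the label of the link toward the root lies in $e_i$, so its value is at most $y_{e_i}$. Thus $c(\tau)\ge y_{e_j}\ge0$.

Assign to each $v\in X\setminus U$ a tree $\tau$ that contains an index $j$ with $v\in A_j$. Then $c(\tau)\ge y_v$. If two nodes were assigned the same tree, the labels along a path in that tree would connect them in $H[S]$. So the assigned trees are distinct, and $R(y)\ge y(X)$. □

**7.1.2. Proof of Claim 2.** For $K=\emptyset$, both sides of (2) are zero. The nodes of $U$ are isolated in $H$, so a connected set that meets $U$ is a singleton, and both sides are one.

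Otherwise, the union of the trees $F_v$, $v\in K$, is connected because $H[K]$ is. Hence it is a tree. Its vertices are the indices $i$ with $e_i\cap K\ne\emptyset$. By thinness, a link belongs to $F_v$ exactly when its label is $v$. Therefore $R(\chi^K)$ is the number of vertices of this tree minus its number of links, which is $1=\chi^K_f$. □

**7.1.3. Proof of Claim 3.** Suppose $|N_i|\ge2$. Since the hypergraph is kite-free, we can write $\{i,p(i)\}=\{j,l\}$ with $A_j\subseteq A_l$. Contract this link and discard the neighbor $e_j$. The set $U$ is unchanged, and $R$ decreases by $y_{e_j}-y_{u_i}$, which is nonnegative on $P^0$.

In the new forest, every label still lies in the sets at both ends of its link, and every $F_v$ is still connected. Root each tree, and list parents before children. Then each set meets the union of its predecessors exactly in its intersection with its parent, or in the empty set if it is a root. We have thus obtained a running intersection inequality with fewer neighbors that implies the original one on $P^0$. Repeating this step leads to a thin inequality. □

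### 7.2. Claims in the Proof of Theorem 2

**7.2.1. Proof of Claim 4.** If $e_i\in E^+$, then $b_i,b_{i+1}\le y_{e_i}$, so $g_i\ge|b_i-b_{i+1}|$.

Let $e_i\in E^-$. Each of $b_i$ and $b_{i+1}$ is either the sum of the node values in the corresponding intersection, or the value of the edge of $E^+$ containing it. Hence

$$y_{e_i}\le b_i+b_{i+1}+y(U_i)$$

is an instance of a flower inequality whose neighbors meet $e_i$ in mixed intersections. By Theorem 1, it holds on $P^{w_{\max}-1}$. Thus $1-y_{e_i}+y(U_i)\ge\max\{0,1-b_i-b_{i+1}\}$, and $g_i\ge|b_i+b_{i+1}-1|$.

Set $c_i:=b_i-1/2$. Let $\eta_i:=1$ for $e_i\in E^+$, and $\eta_i:=-1$ for $e_i\in E^-$. We have shown that $g_i\ge|c_{i+1}-\eta_ic_i|$ for all $i$. Since $\prod_i\eta_i=-1$, the triangle inequality, applied around the cycle starting from $j$, gives $\sum_ig_i\ge|2c_j|=|2b_j-1|$. □

**7.2.2. Proof of Claim 5.** By symmetry, it suffices to show that $\mathcal T(L)$ is $(|L_1|-1)$-protected. Let $\sigma$ be the tight state that frustrates $e_1$ and has $\sigma_1=\sigma_2=0$. Changing the first entry of $\sigma$, or of its complement, moves the frustration from $e_1$ to $e_m$. So both states remain tight whatever their first entry is.

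Choose one node in each $L_i$ with $i\ne1$. Let $A$ consist of the chosen nodes with $\sigma_i=1$, and let $B$ consist of the others. Then $A\cap f=\emptyset$ and $|B\cap f|=1$. For $M\subseteq L_1$, the families

$$\mathcal C'(M):=\{K\cup A:K\subseteq M\},\qquad \mathcal C(M):=\mathcal C'(M)\cup\{K\cup B:K\subseteq M\}$$

are contained in $\mathcal T(L)$.

First, $\mathcal C'(M)$ is $(|M|-2)$-protected if $|M|\ge2$. For $|M|=2$, this follows from Lemma 1(i). The largest and smallest values of $\pi$ on $\mathcal C'(M)$ differ by $\sum_{v\in M}|\pi_v|$. Hence a two-valued vector has a level set $\mathcal C'(M\setminus\{v\})$, and Lemma 1(ii) and (iii) give the inductive step.

Second, $\mathcal C(M)$ is $(|M|-1)$-protected if $|M|\ge1$. For $|M|=1$, this again follows from Lemma 1(i). On $\mathcal C(M)$, the largest and smallest values of $\pi$ differ by

$$\sum_{v\in M}|\pi_v|+|\pi(A)-\pi(B)|.$$

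Hence a two-valued vector has a level set equal to $\mathcal C(M\setminus\{v\})$ or to $\mathcal C'(M)$. For $|M|\ge2$, both are $(|M|-2)$-protected, and Lemma 1(ii) and (iii) apply. Taking $M=L_1$ and using Lemma 1(ii) proves the claim. □

**7.2.3. Proof of Claim 6.** For any $i\ne j$, some tight state has $\sigma_i=\sigma_j=1$. To see this, start from a tight state with $\sigma_i=1$. If $\sigma_j=0$, flip the entries from the frustrated edge up to and including $j$, in the direction that avoids $i$. This only moves the frustration to another edge.

Let $\pi$ be two-valued on $\mathcal T(L)$. If $\pi_v\ne0$ for some $v\in L_i$, then $\pi$ is not constant on the nonempty subsets of $L_i$: compare $\{u\}$ and $\{u,v\}$ for another node $u\in L_i$.

Suppose that $\pi$ is nonzero on two sets $L_i$ and $L_j$. In a tight state with $\sigma_i=\sigma_j=1$, the nonempty sets $K\cap L_i$ and $K\cap L_j$ can be chosen independently. This gives two values of $\pi$ that differ by at least two, a contradiction.

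Thus $\pi$ is nonzero on only one set $L_i$. Every subset of $L_i$ occurs as $K\cap L_i$ for some $K\in\mathcal T(L)$, so $\sum_{v\in L_i}|\pi_v|=1$. If $v$ is the node of $L_i$ with $\pi_v\ne0$, the zero level set is $\mathcal T(L-v)$. □
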